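# Convexity of joint chance constraints with independent non-normal coefficients: a sharp condition linking means and tails

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15.

*Key words and phrases.* chance constraints, eventual convexity, random matrix, heavy tails, Stein kernel.

**Abstract**

We study joint linear chance constraints whose rows are independent linear images of random vectors with independent components. The component densities are positive and locally Lipschitz on the real line. Measured by the logarithmic derivative, each tail decays either like a power of order at least $r>2$ or faster than every power. No symmetry, unimodality or log-concavity is assumed. We prove that the feasible set is convex at all sufficiently high probability levels if, in each row, the squared ratios of mean to standard deviation sum to at most some $\kappa^2<r(r-2)$. For $r>3$, the critical level depends only on $\kappa$, $r$ and a finite list of underlying densities, and not on the size of the problem. The constant $r(r-2)$ is optimal: above it, there are $2\times3$ systems which are nonconvex at every level close to one.

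## 1 Introduction

A linear program with a random $m\times n$ coefficient matrix $\Xi$ leads to the feasible set

$$M(p)=\{x\in\mathbb R^n \mid \mathbb P(\Xi x\le a)\ge p\}. \tag{1}$$

Since $\Xi x$ is bilinear, the general convexity theory based on log-concave measures [14] does not cover (1). For one normally distributed row, $M(p)$ is convex when $p\ge1/2$, by Kataoka [8] and van de Panne and Popp [13]. The same holds for one symmetric log-concave row [9].

Henrion and Strugarek [7] introduced $r$-decreasing densities and used them for two purposes. For constraints with a random right-hand side, they obtained convexity at high levels for a wide range of independent distributions. For (1), they obtained it for independent normal rows with regular covariances and arbitrary means ([7], Th. 5.3). Their second result has been refined [10] and carried over to elliptical rows [11] and to skewed generalized hyperbolic rows [16]; see also [1]. In these models, the standardized law of a row applied to $x$ is fixed or moves in an explicit family. For general independent coefficients, it is a convolution whose shape changes with $x$. Asymptotic results on quantiles of such sums, such as [4] and [5], concern a single row.

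We ask whether the distributional generality of the first result of [7] is available in the setting of the second. Let the rows of $\Xi$ be

$$\xi_i=A_i(\theta_i+\zeta_i)\qquad(i=1,\dots,m), \tag{2}$$

where $A_i\in\mathbb R^{n\times d_i}$ and $\theta_i\in\mathbb R^{d_i}$ are deterministic. The components $\zeta_{ij}$ are independent and centred, with variances $\sigma_{ij}^2\in(0,\infty]$. Diagonal $A_i$ give matrices with independent entries.

Suppose that the densities of the $\zeta_{ij}$ are positive and have tails of order at least $r>2$, in the sense of Definition 2.1. Theorem 5.2 states that $M(p)$ is convex for all $p$ beyond some $p^*<1$ provided that

$$\sum_j\frac{\theta_{ij}^2}{\sigma_{ij}^2}\le\kappa^2<r(r-2)\qquad(i=1,\dots,m). \tag{3}$$

If $r>3$ and the densities come from a fixed finite family, one level $p^*$ serves for all $m,n,d_i,A_i$ and $a$. Proposition 5.4 shows that $r(r-2)$ cannot be increased. Thus, when all tails decay faster than every power, large means can only postpone convexity, whereas under power tails they can destroy it. We know of no earlier result of this kind. Our level $p^*$ is not explicit, and densities supported on a half-line are not covered.

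The proof separates large summands from small ones. The large ones are moved along rays, which is the idea behind Lemma 3.1 of [7] and the radial analysis in [1]. The small ones are treated by integration by parts, with a variant of the kernels of Stein [15] and Cacoullos and Papathanasiou [3]. We also use the mixture representation of generalized unimodality [12] and a Lyapunov function argument in the spirit of [2]. The second derivative to be estimated is a relative of the Hessian formula for quantiles in [6].

## 2 Notation

For a positive, locally Lipschitz density $f$ on $\mathbb R$, put

$$\beta_f(y):=-yf'(y)/f(y).$$

Statements about derivatives are meant almost everywhere. In the terminology of [7], $f$ is $r$-decreasing if $\beta_f(y)>r$ for large $y$.

**Definition 2.1** *A positive, locally Lipschitz density $f$ on $\mathbb R$ belongs to $\mathcal D_r$ if $\liminf_{|y|\to\infty}\beta_f(y)\ge r$ and if, in each of the two tails, $\beta_f$ either stays bounded (a **power tail**) or tends to infinity (a **rapid tail**).*

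The two tails may be of different types. The class $\mathcal D_r$ is invariant under affine changes of the variable. Its members have a finite mean for $r>2$ and a finite variance for $r>3$.

The next definition lists what we need from the small summands.

**Definition 2.2** *Let $z_0$ be centred normal with variance $\tau_0>0$, and put $e_0=\psi_0=0$. Let $z_j$ $(j\in\mathcal B)$ be finitely many random variables with densities on subintervals of $[-\delta,\delta]$, all variables being independent. They form a **$(\delta,L)$-system** if there are Lipschitz functions $\tau_j$, positive inside these intervals, bounded functions $e_j$, and functions $\psi_j$, locally Lipschitz inside these intervals, such that*

$$\mathbb E[(z_j-e_j)\Phi(z_j)]=\mathbb E[\tau_j\Phi'(z_j)] \tag{4}$$

*for all bounded, locally absolutely continuous $\Phi$ with $\mathbb E|\tau_j\Phi'|<\infty$, and*

$$(z_j-e_j)\psi_j-\tau_j\psi_j'=\tau_j-\mathbb E\tau_j, \tag{5}$$

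$$|\tau_j'|\le\delta,\quad|\psi_j|\le\delta,\quad|\tau_j\psi_j'|\le\delta^2,\quad\sum_j\sup\frac{e_j^2}{\tau_j}\le L, \tag{6}$$

$$\mathbb E\sum_j\tau_j\le\delta^2,\qquad\mathbb E\Big(\sum_jz_j\Big)^2\le\delta^2. \tag{7}$$

Here $\tau_j,e_j,\psi_j$ are evaluated at $z_j$, and sums run over $\mathcal B\cup\{0\}$. For $j=0$, (4) is Gaussian integration by parts and also holds for $\Phi$ of polynomial growth.

Given such a system and real numbers $\bar u,c_j$, we write

$$s=\sum_jz_j,\qquad X=\sum_jc_jz_j,\qquad Y=\bar u+X.$$

For an absolutely continuous $G\ge0$ with $G,G'\in L^1(\mathbb R)$, we put

$$H(s):=(1-s)G'(s)-G(s),\qquad Q(G):=\mathbb E[Y^2G'-2\bar uYG]. \tag{8}$$

Inside expectations, $G$, $G'$ and $H$ are always evaluated at $s$.

## 3 A Concavity Result

This section deals with one row. Throughout, we make the following assumption.

**(A)** *$r>2$, $\kappa\geq 0$ and $\kappa^2<r(r-2)$. The set $\mathcal F\subset\mathcal D_r$ is finite and consists of densities with mean zero. The vector $y=\theta+\zeta\in\mathbb R^d$ has independent components, $\zeta_j$ has a density in $\mathcal F$ and variance $\sigma_j^2$, and $\sum_j\theta_j^2/\sigma_j^2\le\kappa^2$.*

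By the **data** we mean $(\mathcal F,r,\kappa)$ if $r>3$. If $r\le3$, the data also include $d$ and $\theta$. In both cases $\|\theta\|$ is bounded in terms of the data. Hence the densities $f_j$ of the $y_j$ are bounded translates of finitely many densities. On each compact set they are uniformly Lipschitz and uniformly bounded away from zero.

We lower $r$ slightly, keeping the strict inequalities in (A), and keeping $r>3$ if this was the case. Then there are constants $R_0,C,\bar\beta\geq 2$, depending on the data, such that

$$\beta_{f_j}(y)\ge r,\qquad f_j(y)\le C|y|^{-r}\qquad(|y|\ge R_0), \tag{9}$$

and $\beta_{f_j}\le\bar\beta$ on the power tails beyond $R_0$. We fix $\kappa_1>\kappa$ with $\kappa_1^2<r(r-2)$.

Let $f$ be one of the $f_j$, and let $\Lambda>R\ge R_0$ and $K\ge1$. Put $\vartheta=1$ on a side where $f$ has a power tail and $\vartheta=2K$ on a side where it has a rapid tail. Define the **tail part** of $f$ by

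$$f^{\rm t}(y)=\begin{cases}f(y),&|y|\ge\Lambda,\\ f(\pm\Lambda)\,\dfrac{\Lambda}{|y|}\,e^{\vartheta(1-|y|/\Lambda)},&R\le\pm y\le\Lambda,\\ f^{\rm t}(\pm R)\,|y|/R,&0\le\pm y\le R.\end{cases}$$

This function is locally Lipschitz, and $h:=-(yf^{\rm t})'/f^{\rm t}$ is given by

$$h(y)=\begin{cases}\beta_f(y)-1,&|y|>\Lambda,\\ \vartheta|y|/\Lambda,&R<|y|<\Lambda,\\ -2,&0<|y|<R.\end{cases} \tag{10}$$

**Lemma 3.1** *There are $R\ge R_0$ and $L,C_*\ge1$, depending only on the data, with the following property. For $K\ge1$ and $\delta\in(0,1)$ there is $\varepsilon>0$, depending only on the data, $K$ and $\delta$, such that the statements below hold whenever $\|w\|<\varepsilon$, all $w_j\ne0$, and $f_j^{\rm t}$ is formed with $\Lambda_j:=\delta/(C_*|w_j|)$.*

1. *One has $f_j^{\rm t}\le f_j$ and $\sum_j\sup_{[-3R,3R]}f_j^{\rm t}/f_j\le\delta$. Moreover, $h_j(y)\ge\vartheta\min\{1,|y|/\Lambda_j\}$ for $|y|>R$.*
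2. *Each $f_j-f_j^{\rm t}$ is a positive mixture of probability densities $f_j^b$ with the following property. Take any $\mathcal B\subseteq\{1,\dots,d\}$, any indices $b_j$, and independent $y_j$ with densities $f_j^{b_j}$. Then the $z_j=w_jy_j$ $(j\in\mathcal B)$, together with an independent normal $z_0$ of mean zero and variance $\tau_0\in(0,\delta^2/2]$, form a $(\delta,L)$-system, and*

$$\sum_j\frac{(\mathbb Ez_j)^2}{\operatorname{Var}z_j}\le\kappa_1^2. \tag{11}$$

**Proof.** As $\|w\|\to0$, we have

$$\sum_j\Lambda_j^{1-r}\to0,\qquad\sum_j\Lambda_j^{4-2r}\to0. \tag{12}$$

For $r>3$ this is uniform in $d$, because both exponents are below $-2$. In particular, all $\Lambda_j$ may be taken as large as we like in terms of $R$ and $K$. We drop the index $j$ where possible.

*The tail part.* For large $\Lambda$,

$$\beta_f(y)\ge1+\vartheta\min\{1,|y|/\Lambda\}\qquad(|y|\ge R).$$

On a power tail this follows from $r>2$. On a rapid tail it follows from $r>2$ if $|y|\le\Lambda/(2K)$, and from $\beta_f\to\infty$ otherwise. This gives the bound on $h$. It also shows that $f^{\rm t}/f$ increases to $1$ as $|y|$ runs from $R$ to $\Lambda$.

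By (9), $f^{\rm t}\le C_K\Lambda^{1-r}$ on $[-\Lambda,\Lambda]$. Together with (12), this proves statement 1. We also have $\int(1+|y|)f^{\rm t}\le C_K\Lambda^{2-r}$. So the mean $\theta'$ of the normalized remainder $f^{\rm c}:=f-f^{\rm t}$ satisfies

$$|\theta'-\theta|\le C_K\Lambda^{2-r}. \tag{13}$$

*The mixture.* The function $|y|^rf^{\rm c}(y)$ is nonincreasing in $|y|$ on both sides beyond $R$, and it vanishes at $\pm\Lambda$. Choose a random pair $b=(b^-,b^+)\in[R,\Lambda]^2$ with

$$\mathbb P(b^\pm\ge t)=\frac{t^rf^{\rm c}(\pm t)}{R^rf^{\rm c}(\pm R)}\qquad(R\le t\le\Lambda).$$

Let $\hat f^b$ equal $f^{\rm c}$ on $[-R,R]$, equal $f^{\rm c}(\pm R)(R/|y|)^r$ for $R<\pm y\le b^\pm$, and vanish elsewhere. Its average over $b$ is $f^{\rm c}$. The numbers $\Delta_b:=\int(y-\theta')\hat f^b$ have average zero, and $|\Delta_b|\le CR^{2-r}$ by (9).

Fix an odd Lipschitz function $\phi$ supported in $[-1,1]$ with $\int y\phi=1$. Let $f^b$ be $\hat f^b-\Delta_b\phi$, normalized to integral one. Taking first $R$ and then $\Lambda$ large makes $f^b/f$ uniformly as close to $1$ on $[-R,R]$ as we wish. In particular, we may assume $f/2\le f^b\le2f$ there, while $f^b\le C|y|^{-r}$ outside. Thus $f^{\rm c}$ is a positive mixture of the probability densities $f^b$, and each of them has mean $\theta'$.

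As $R\to\infty$, the quantity $\min_c\int_{-R}^R(y-c)^2f$ tends to the variance of $f$, finite or not. So we can fix $R$, depending only on the data, such that the variances $V_j$ of the $f_j^{b_j}$ are bounded away from zero and

$$\sum_j\theta_j^2/V_j\le(\kappa+\kappa_1)^2/4.$$

For small $\|w\|$, (12) and (13) now give (11) and $\sum_j(\theta_j')^2\le C$.

*The kernels.* In the rest of the proof, $C$ may depend on $R$, but not on $K$ or $\Lambda$. Let $I=[-1,0]$ if $\theta'\ge0$ and $I=[0,1]$ otherwise. On $(-b^-,b^+)$ put

$$e:=\frac{\theta'\mathbf 1_I}{f^b},\qquad\tau(y):=\frac1{f^b(y)}\int_y^\infty(t-e(t))f^b(t)\,dt=\frac1{f^b(y)}\int_{-\infty}^y(e(t)-t)f^b(t)\,dt.$$

Since $\tau f^b$ vanishes at both endpoints, (4) holds. Since $te(t)\le0$,

$$\tau(y)f^b(y)\ge\int_y^\infty tf^b(t)\,dt\qquad(y\ge0), \tag{14}$$

and symmetrically for $y\le0$. Hence $\tau>0$, and $\tau$ is bounded away from zero on $[-1,1]$. Therefore $e^2/\tau\le C(\theta')^2$, which determines $L$.

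Next, $\tau'=e-y-\tau(f^b)'/f^b$. On $[-R,R]$ all these terms are bounded. Beyond $R$ we have $\tau\le y^2/(r-2)$ and $|(f^b)'/f^b|=r/|y|$. It follows that

$$|\tau'|\le C(1+|y|),\qquad\tau\le C(1+y^2),\qquad|\tau-\mathbb E\tau|\le C\Lambda(1+|y|).$$

Equation (5) is solved by

$$\psi(y):=\frac1{\tau(y)f^b(y)}\int_y^\infty(\tau-\mathbb E\tau)f^b\,dt.$$

For $y\ge0$ we have $\int_y^\infty(1+t)f^b\le C\int_y^\infty tf^b$, because $f^b\ge f/2$ on $[1,2]$. So (14) gives $|\psi|\le C\Lambda$. For $y\le0$, use the integral over $(-\infty,y)$ instead. Then (5) gives $|\tau\psi'|\le C\Lambda^2$.

Passing from $y_j$ to $z_j=w_jy_j$ multiplies $\tau,e,\psi$ by $w_j^2,w_j,w_j$. Since $|w_j|\Lambda_j=\delta/C_*$, we get $|z_j|\le\delta$ and (6) for a suitable $C_*$.

Finally, the second moment of $f^b$ is at most $C$ if $r>3$, and at most $C\Lambda$ in any case. Hence $\sum_{j\in\mathcal B}\mathbb E(\tau_j+z_j^2)$ is at most $C\|w\|^2$ if $r>3$, and at most $C\sqrt d\,\|w\|$ otherwise. By (11), $(\mathbb Es)^2\le\kappa_1^2\sum_{j\in\mathcal B}\operatorname{Var}z_j$. This gives (7) for small $\|w\|$. ■

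The next lemma is the main estimate. It needs no upper bound on $G'/G$, and its constants do not depend on the number of summands.

**Lemma 3.2** *For $L\ge1$ put $C_1:=11+4L$, $\eta:=1/(16C_1)$ and $K:=2C_1+10$. There is $\delta_1>0$, depending only on $L$, such that the following holds for every $(\delta,L)$-system with $\delta\le\delta_1$. If $k\ge0$ and $H\ge-2kG$ on $(-\eta,\eta)$, then*

$$Q(G)\ge\mathbb E\big[Y^2(G+H)\mathbf 1_{|s|\ge\eta}\big]+\tfrac12\,\mathbb E\big[Y^2\big(G+H-(K+6k)G\big)\mathbf 1_{|s|<\eta}\big]. \tag{15}$$

**Proof.** We assume $\delta\le\eta/6$. From $\bar u=Y-X$ and $G'=H+G+sG'$ we get

$$Q(G)=\mathbb E[Y^2(H-G)]+\mathcal R,\qquad\mathcal R:=\mathbb E[sY^2G'+2XYG]. \tag{16}$$

Since $(1-s)G'=H+G$, the hypothesis gives

$$G'\ge-4kG,\qquad|G'|\le2(H+G+4kG)\qquad\text{on }(-\eta,\eta). \tag{17}$$

*Step 1: an identity.* Put

$$T=\sum\tau_j,\quad U=\sum c_j\tau_j,\quad\Gamma=\sum c_j^2\tau_j,\quad e=\sum e_j,\quad\alpha=\frac1T\sum\tau_j\tau_j',$$

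and let $\partial:=\sum\tau_j\,\partial/\partial z_j$. Then

$$\partial s=T,\quad\partial Y=U,\quad\partial T=\alpha T,\quad T\ge\tau_0,\quad|\alpha|\le\delta,\quad e^2\le LT,\quad U^2\le T\Gamma.$$

Apply (4) to $\Phi G$ in each variable and sum. This gives

$$\mathbb E[T\Phi G']=\mathbb E\big[\big((s-e)\Phi-\partial\Phi\big)G\big]. \tag{18}$$

All test functions used below, and their derivatives $\tau_j\,\partial/\partial z_j$, are bounded by polynomials in $z_0$. The expectations therefore exist. Applying (4) to $YG$ gives

$$\mathcal R=\mathbb E\Big[\Psi G'+2\Big(\Gamma+Y\sum c_je_j\Big)G\Big],\qquad\Psi:=sY^2+2YU.$$

Define

$$\lambda(s):=\frac{(\eta-|s|)_+^2}{1+k},\qquad N:=T+\lambda,\qquad q:=\frac TN,$$

$$D:=\Gamma-\frac{U^2}N=\sum\tau_j\Big(c_j-\frac UN\Big)^2+\lambda\frac{U^2}{N^2}. \tag{19}$$

Note that $(\lambda')^2\le4\lambda$, $\partial N=T(\alpha+\lambda')$ and $D\ge(1-q)\Gamma$. Write $\Psi=(1-q)\Psi+T\Psi/N$ and use (18) with $\Phi=\Psi/N$. Since

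$$s\Psi-\partial\Psi=(s^2-T)Y^2-2U^2-2Y\sum c_j\tau_j\tau_j',$$

we arrive at

$$\mathcal R=\mathbb E[(1-q)\Psi G']+\mathbb E\Big[\Big(2D+\frac{s^2-T+sZ}NY^2+2YJ\Big)G\Big], \tag{20}$$

where

$$Z=q(\alpha+\lambda')-e,\qquad J=q\lambda'\frac UN+\sum\Big(e_j-\frac{\tau_j\tau_j'}N\Big)\Big(c_j-\frac UN\Big).$$

By (19) and the Cauchy–Schwarz inequality, $J^2\le(4+2L+2\delta^2/N)D$. Hence

$$2YJ\ge-D-(4+2L+2\delta^2/N)Y^2.$$

Also $sZ\ge-(s^2+Z^2)/2$ and $Z^2\le3\delta^2+(12+3L)N$. So the factor multiplying $G$ in (20) is at least

$$D+WY^2,\qquad W:=\frac{s^2-7\delta^2}{2N}-C_1. \tag{21}$$

*Step 2: the term containing $G'$.* Let $\Phi:=(1-q)^2U^2/T$. This function vanishes for $|s|\ge\eta$, and

$$\Phi\le(1-q)D,\qquad T\Phi=(\lambda U/N)^2\le\lambda D.$$

As $\sqrt T(1-q)\le\sqrt\lambda\le\eta$, we have $|s-e|\Phi\le(1+\sqrt L)\eta D$. Moreover,

$$|\partial(U^2/T)|\le3\delta\Gamma,\qquad|\partial q|=|q(1-q)\alpha-q^2\lambda'|\le\delta+2\eta,$$

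so $|\partial\Phi|\le9\eta D$. By (17), $|G'|\le G'+8kG$ on $(-\eta,\eta)$. With (18) and $k\lambda\le\eta^2$, it follows that

$$\mathbb E[T\Phi|G'|]\le\big((10+\sqrt L)\eta+8\eta^2\big)\mathbb E[DG]\le\tfrac1{16}\mathbb E[DG].$$

For $|s|<\eta$,

$$(1-q)|\Psi|\le\eta Y^2+2|Y|\sqrt{T\Phi}\le\tfrac14Y^2+8T\Phi.$$

Inserting these bounds and (21) into (20) yields

$$\mathcal R\ge\mathbb E\big[(\tfrac12D+WY^2)G\big]-\tfrac14\mathbb E\big[Y^2|G'|\mathbf 1_{|s|<\eta}\big]. \tag{22}$$

*Step 3: a lower bound for $W$.* If $\eta/2\le|s|<\eta$, then $s^2\ge7\delta^2$. If $|s|<\eta/2$, then $N\ge\eta^2/(4+4k)$. In both cases $W\ge-C_1-1-k$.

If $|s|\ge\eta$, then $N=T$. With $C_2:=1+(C_1+3)/\eta$ we get

$$W\ge\frac{s^2}{4T}-C_1\ge C_2|s|-C_2^2T-C_1\ge3+|s|-C_2^2T.$$

Thus, everywhere,

$$W\ge3+|s|-C_2^2T-(C_1+5+k)\mathbf 1_{|s|<\eta}. \tag{23}$$

*Step 4: removing $T$.* Put $\bar\psi:=\sum\tau_j\psi_j/T$. Apply (4) in the variable $z_j$ to $(\psi_j-\bar\psi)Y^2G$, and sum over $j$. The terms with $G'$ cancel, because $\sum\tau_j(\psi_j-\bar\psi)=0$. By (5),

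$$\mathbb E[(T-\mathbb ET)Y^2G]=\mathbb E\Big[\big((s-e)\bar\psi-\partial\bar\psi\big)Y^2G+2YG\sum\tau_j(\psi_j-\bar\psi)\Big(c_j-\frac UN\Big)\Big].$$

By (6), $|\bar\psi|\le\delta$ and $|\partial\bar\psi|\le3\delta^2$, and the last sum is at most $\delta\sqrt{TD}$ in absolute value. We use (7) together with

$$\delta|e|\le T/4+L\delta^2,\qquad2\delta|Y|\sqrt{TD}\le TY^2/4+4\delta^2D.$$

The result is

$$\mathbb E[TY^2G]\le\mathbb E\big[\big(8\delta^2D+(2\delta|s|+(8+2L)\delta^2)Y^2\big)G\big].$$

If $\delta$ is small in terms of $L$, this implies

$$C_2^2\,\mathbb E[TY^2G]\le\mathbb E\big[\big(\tfrac12D+(1+|s|)Y^2\big)G\big].$$

Combining this with (22) and (23), we obtain

$$\mathcal R\ge2\mathbb E[Y^2G]-\mathbb E\big[Y^2\big(\tfrac14|G'|+(C_1+5+k)G\big)\mathbf 1_{|s|<\eta}\big].$$

Now (15) follows from (16) and (17). ■

The constant $r(r-2)$ enters through the following elementary lemma.

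**Lemma 3.3** *There is $c_*\in(0,1/2]$, depending only on $r$ and $\kappa_1$, such that every $(\delta,L)$-system with (11) satisfies*

$$r\,\mathbb EY^2-2\bar u\,\mathbb EY\ge4c_*\,\mathbb EY^2,\qquad\bar u^2\le(1+\kappa_1^2)\,\mathbb EY^2,\qquad\mathbb E[Y^2|s|]\le6\delta\,\mathbb EY^2.$$

**Proof.** Put $\bar y=\mathbb EY$ and $V=\operatorname{Var}X$. Then $\mathbb EY^2=\bar y^2+V$ and $\bar u=\bar y-\mathbb EX$. By (11), $|\mathbb EX|\le\kappa_1\sqrt V$. This proves the second inequality, and it gives

$$r\,\mathbb EY^2-2\bar u\,\mathbb EY\ge(r-2)\bar y^2-2\kappa_1|\bar y|\sqrt V+rV.$$

The right-hand side is a positive definite form in $(|\bar y|,\sqrt V)$, because $\kappa_1^2<r(r-2)$. This proves the first inequality.

For the third, let a tilde denote centring. We have $\mathbb E\tilde z_j^4\le4\delta^2\operatorname{Var}z_j$ for all $j$. Expanding and using independence,

$$\mathbb E[\tilde X^2\tilde s^2]\le\sum c_j^2\,\mathbb E\tilde z_j^4+3V\operatorname{Var}s\le7\delta^2V.$$

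By (7), $\mathbb E[\tilde X^2s^2]\le16\delta^2V$, and so $\mathbb E[Y^2s^2]\le32\delta^2\mathbb EY^2$. The Cauchy–Schwarz inequality completes the proof. ■

**Theorem 3.4** *Under (A), there is $\varepsilon>0$ such that*

$$w\mapsto\mathbb P(\langle w,y\rangle\le1)$$

*is concave on the ball $\|w\|<\varepsilon$. If $r>3$, then $\varepsilon$ depends only on $\mathcal F$, $r$ and $\kappa$.*

**Proof.** Take $R,L,C_*$ from Lemma 3.1, then $K,\eta,\delta_1$ from Lemma 3.2, and $c_*$ from Lemma 3.3. Let

$$\delta\le\min\{\delta_1,\ 1/(4K),\ c_*/K\}.$$

One further smallness condition on $\delta$, again depending only on the data, will appear in Case 3 below. Finally, take $\varepsilon$ from Lemma 3.1.

Let $z_0$ be centred normal and independent of $y$, with variance $\tau_0\le\delta^2/2$ and density $\varphi$. It suffices to prove that

$$P(w):=\mathbb P(\langle w,y\rangle+z_0>1)$$

is convex on the ball, since we can then let $\tau_0\to0$.

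The function $P$ is $C^1$, because $y$ is integrable. Where all $w_j\ne0$, it is $C^2$, with

$$D^2P(w)[v,v]=-\mathbb E\big[\langle v,y\rangle^2\varphi'(1-\langle w,y\rangle)\big]. \tag{24}$$

Indeed, integrating first over $y_j$ shows that

$$\mathbb E\big[y_j^2\mathbf 1_{|y_j|>t}\,|\varphi'(1-\langle w,y\rangle)|\big]\le\frac{\|\varphi'\|_{L^1}}{|w_j|}\sup_{|y|>t}y^2f_j(y)\to0\quad(t\to\infty),$$

which is the locally uniform integrability needed for differentiation.

A segment whose endpoints have no zero coordinate meets the coordinate hyperplanes in finitely many points. Such segments are dense. So it is enough to show that (24) is nonnegative for all $v$ when $\|w\|<\varepsilon$ and all $w_j\ne0$.

*Decomposition into rays.* Independently for each $j$, put $j$ into a set $\mathcal A$ with conditional probability $f_j^{\rm t}(y_j)/f_j(y_j)$. Let $\mathcal B$ be the complement of $\mathcal A$. By Lemma 3.1, the law of $y$ becomes a positive mixture of the measures with densities

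$$\prod_{j\in\mathcal A}f_j^{\rm t}\ \prod_{j\in\mathcal B}f_j^{b_j}.$$

Let $k^*$ be the number of $j\in\mathcal A$ with $|y_j|\le3R$. Statement 1 of that lemma gives

$$\mathbb E[k^*\mid y]\le\delta. \tag{25}$$

Fix a component of the mixture with $\mathcal A\ne\emptyset$. Put $z_j=w_jy_j$ and $u_j=v_j/w_j$. Write $(z_j)_{j\in\mathcal A}=\rho\omega$, where $\rho\in\mathbb R$ and $\sum_{\mathcal A}\omega_j=1$. We also fix $\omega$. Ignoring a null set, all $\omega_j$ are nonzero. The variable $\rho$ then carries the weight

$$g(\rho)=|\rho|^{|\mathcal A|-1}\prod_{j\in\mathcal A}|w_j|^{-1}f_j^{\rm t}(\rho\omega_j/w_j).$$

This weight is locally Lipschitz, integrable and eventually monotone on both sides. Hence $g'\in L^1$. Set

$$G(s)=g(1-s),\qquad\bar u=\sum_{\mathcal A}u_j\omega_j,\qquad c_0=-\bar u,\qquad c_j=u_j-\bar u\quad(j\in\mathcal B).$$

Under the substitution $z_0=1-\rho-\sum_{\mathcal B}z_j$, we have $\rho=1-s$ and $\langle v,y\rangle=Y$. Integration by parts in $\rho$ shows that the contribution of this ray to (24) is exactly $Q(G)$. Moreover,

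$$H=-(\rho g)'=G\sum_{j\in\mathcal A}h_j(y_j)\ge-2k^*G, \tag{26}$$

where the $y_j$ with $j\in\mathcal A$, and hence $k^*$, are regarded as functions of $s$. We claim that

$$Q(G)\ge\mathbb E[Y^2(c_*-Kk^*)G]. \tag{27}$$

Let $k$ be the number of $j\in\mathcal A$ with $|y_j|\le2R$ at $s=0$. For $|s|\le2\eta$, these indices include all $j\in\mathcal A$ with $|y_j|\le R$, and each of them has $|y_j|\le3R$. Therefore

$$H\ge-2kG,\qquad k\le k^*\qquad(|s|\le2\eta).$$

**Case 1:** $k\ge1$. For $|s|<\eta$ we have

$$\tfrac12\big(G+H-(K+6k)G\big)\ge(\tfrac12-Kk)G.$$

So (27) follows from (15) and (26).

In the two remaining cases $k=0$. For $|s|\le2\eta$ put

$$S(s):=\sum_{j\in\mathcal A}\vartheta_j\min\{1,|y_j|/\Lambda_j\},$$

where $\vartheta_j$ belongs to the tail containing $y_j$. On this interval $H\ge SG$, and any two values of $S$ differ by a factor of at most $2$.

**Case 2:** $k=0$, and $S\ge2K$ somewhere on $[-2\eta,2\eta]$. Then $H\ge KG$ on the whole interval. Again (27) follows from (15) and (26).

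**Case 3:** $k=0$, and $S<2K$ on $[-2\eta,2\eta]$. On this interval, no $y_j$ lying in a rapid tail reaches its cutoff $\Lambda_j$. By (10), this gives $H\le2K\bar\beta G$. On the other hand, at each point some $|y_j|$ exceeds $\Lambda_j$. Otherwise we would have

$$S\ge\sum_{\mathcal A}|z_j|/\delta\ge\rho/\delta\ge2K.$$

Hence $H\ge(r-1)G$, and so

$$r\le(1-s)\,G'/G\le1+2K\bar\beta\qquad(|s|\le2\eta). \tag{28}$$

Let $\chi$ equal $1$ on $[-\eta,\eta]$, vanish outside $[-2\eta,2\eta]$, and be linear in between. Put $G_1=\chi G$ and $G_2=G-G_1$, and let $H_2$ correspond to $G_2$ as in (8). Then $H_2=(1-\chi)H-(1-s)\chi'G$. By (26) and (28), on the whole real line,

$$|G_1-G(0)|\le CG(0)|s|,\qquad G_1'\ge G(0)(r-C|s|),\qquad H_2\ge-2k^*G-CG(0)|s|.$$

Here and below, $C$ depends on the data but not on $\delta$. Lemma 3.3 and the bound $\mathbb E|Ys|\le\delta(\mathbb EY^2)^{1/2}$ give

$$Q(G_1)\ge(4c_*-C\delta)\,G(0)\,\mathbb EY^2,\qquad\mathbb E[Y^2G_1]\le(1+C\delta)\,G(0)\,\mathbb EY^2.$$

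Since $G_2$ vanishes on $(-\eta,\eta)$, Lemmas 3.2 and 3.3 give

$$Q(G_2)\ge\mathbb E[Y^2(G_2-2k^*G)]-C\delta\,G(0)\,\mathbb EY^2.$$

As $Q$ is linear in $G$, adding these estimates proves (27) for sufficiently small $\delta$.

*The components with $\mathcal A=\emptyset$.* Take $\bar u=c_0=0$ and $c_j=u_j$, and let $G$ run through smooth probability densities whose supports shrink to the point $1$. Then $Q(G)$ converges to the contribution of this component to (24). Lemma 3.2 gives $Q(G)\ge\mathbb E[Y^2(1-s)G']$. After an integration by parts in $s$, the right-hand side is seen to converge to $\mathbb E[Y^2\varphi(1-\sum_{\mathcal B}z_j)]$. This is the analogue of (27), with $1$ in place of $c_*$ and with $k^*=0$.

*Conclusion.* Integrate (27) over all rays and all components, and use (25). We obtain

$$D^2P(w)[v,v]\ge\mathbb E\Big[\langle v,y\rangle^2\,\varphi(1-\langle w,y\rangle)\,\big(c_*-K\,\mathbb E[k^*\mid y]\big)\Big]\ge0.\qquad■$$

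## 4 Examples

Table 1 lists some densities to which Theorem 3.4 applies after centring. Locations and scales are arbitrary. The last column gives the condition on $\kappa$ when all components are of the given type. If types are mixed, the smallest $r$ decides.

**Table 1:** Tail orders and admissible values of $\kappa$.

| Law | $\beta_f(y)$ | $r$ | Condition |
|---|---|---|---|
| normal | $y^2$ | arbitrary | $\kappa<\infty$ |
| Laplace | $\lvert y\rvert$ | arbitrary | $\kappa<\infty$ |
| logistic | $y\tanh(y/2)$ | arbitrary | $\kappa<\infty$ |
| Gumbel | $y(1-e^{-y})$ | arbitrary | $\kappa<\infty$ |
| Student, $\nu>1$ | $(\nu+1)y^2/(\nu+y^2)$ | $\nu+1$ | $\kappa^2<\nu^2-1$ |

For a finite mixture, $\beta_f$ is a pointwise convex combination of the functions belonging to the mixed densities. Hence finite normal mixtures have two rapid tails, whatever their skewness and number of modes.

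For Student components, the radius in Theorem 3.4 is independent of the dimension as soon as $\nu>2$. For instance, $\nu=4$ allows any $\kappa^2<15$.

## 5 Chance constraints with non-normal stochastic matrices

We return to (1). The following lemma shows that a high probability level confines the decision to the ball of Theorem 3.4.

**Lemma 5.1** *Assume (A) and let $\varepsilon>0$. There is $\pi>0$, depending only on $\varepsilon$ and the data, such that*

$$\mathbb P(\langle w,y\rangle>\|w\|/\varepsilon)\ge\pi\qquad\text{for all }w\ne0.$$

**Proof.** We may assume $\|w\|=1$. If $r\le3$, the dimension is fixed, and the probability is a positive continuous function on the sphere.

Let $r>3$. Since $\|\theta\|$ is bounded, it suffices to bound $\mathbb P(\langle w,\zeta\rangle>t)$ from below for fixed $t$. Suppose that these probabilities tend to zero along a sequence of instances.

If $\max_j|w_j|\to0$ along a subsequence, Lindeberg's central limit theorem gives a contradiction. Otherwise, each instance has an index $j$ with $|w_j|$ bounded away from zero. Let $\sigma^2$ be the largest variance in $\mathcal F$. Since the densities are positive, $\mathbb P(w_j\zeta_j>t+2\sigma)$ is bounded away from zero. By Chebyshev's inequality, the sum of the other terms is at least $-2\sigma$ with probability at least $3/4$. By independence, this is again a contradiction. ■

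**Theorem 5.2** *Let $r>2$, and let $\mathcal F\subset\mathcal D_r$ be a finite set of densities with mean zero. Let the rows of $\Xi$ be given by (2), where all $\zeta_{ij}$ are independent with densities in $\mathcal F$. Assume (3). Then there is $p^*<1$ such that $M(p)$ is convex for all $p>p^*$.*

*The level $p^*$ does not depend on $n$, $a$ or the matrices $A_i$. If $r>3$, it depends only on $\mathcal F$, $r$ and $\kappa$.*

**Proof.** Put $y_i=\theta_i+\zeta_i$. Choose $\varepsilon$ by Theorem 3.4, and then $\pi$ by Lemma 5.1, so that both work for every row. For $r>3$, they depend only on $\mathcal F,r,\kappa$. Put $p^*:=1-\pi$ and let $p>p^*$. By independence,

$$\mathbb P(\Xi x\le a)=\prod_{i=1}^mF_i(x),\qquad F_i(x):=\mathbb P(\langle A_i^Tx,y_i\rangle\le a_i).$$

If $x\in M(p)$, then $F_i(x)>1-\pi$ for each $i$. By Lemma 5.1, either $\|A_i^Tx\|<\varepsilon a_i$, or $A_i^Tx=0$ and $a_i=0$. Thus $M(p)$ is empty if some $a_i<0$. Otherwise it lies in the convex set

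$$\Omega:=\{x\mid\|A_i^Tx\|<\varepsilon a_i\text{ if }a_i>0,\quad A_i^Tx=0\text{ if }a_i=0\}.$$

If $a_i=0$, then $F_i=1$ on $\Omega$. If $a_i>0$, then $F_i$ is concave on $\Omega$, by Theorem 3.4 with $w=A_i^Tx/a_i$. A product of nonnegative concave functions is log-concave, so its upper level set $M(p)$ is convex. ■

For rows specified by mean and covariance, the result reads as follows.

**Corollary 5.3** *Let $r>3$, and let $\mathcal F\subset\mathcal D_r$ be a finite set of densities with mean zero and variance one. Let $\xi_i=\mu_i+A_i\zeta_i$, where all $\zeta_{ij}$ are independent with densities in $\mathcal F$, and the covariance matrices $\Sigma_i=A_iA_i^T$ are regular. If*

$$\max_i\langle\mu_i,\Sigma_i^{-1}\mu_i\rangle\le\kappa^2<r(r-2),$$

*then $M(p)$ is convex above a level $p^*(\mathcal F,r,\kappa)<1$. If all tails are rapid, such a level exists for every finite $\kappa$.*

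**Proof.** Take $\theta_i=A_i^T\Sigma_i^{-1}\mu_i$. Then $A_i\theta_i=\mu_i$ and $\|\theta_i\|^2=\langle\mu_i,\Sigma_i^{-1}\mu_i\rangle$. For rapid tails, $r$ may be chosen arbitrarily large. ■

With $\mathcal F$ consisting of the normal density, this contains the qualitative statement of [7], Th. 5.3, though not its explicit level. We now show that the restriction on the means cannot be relaxed.

**Proposition 5.4** *Let $r>2$ and $\kappa^2>r(r-2)$. Let $\zeta_1,\zeta_2$ have the Student distribution with $r-1$ degrees of freedom, and let $\gamma_1,\dots,\gamma_4$ be standard normal, all independent. Put*

$$\Xi=\begin{pmatrix}\zeta_1&\kappa+\gamma_1&\gamma_2\\ \gamma_3&-\kappa+\gamma_4&\zeta_2\end{pmatrix},\qquad a=\begin{pmatrix}1\\1\end{pmatrix}.$$

*All densities belong to $\mathcal D_r$, and the sum in (3) equals $\kappa^2$ in both rows. The set $M(p)$ is nonconvex for every $p<1$ sufficiently close to $1$.*

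**Proof.** Let $f$ be the Student density and $\bar F$ its survival function. Put $u:=-\kappa-\kappa/(r-2)$. For $t>0$, consider the line

$$x_t(s):=\big(t(1+us),\ s,\ t(1-us)\big).$$

For small $|s|$, the first inequality is violated at $x_t(s)$ with probability

$$P_t(s)=\mathbb E\bar F\big(W(s)/t\big),\qquad W(s):=\frac{1-s(\kappa+\gamma_1)-t(1-us)\gamma_2}{1+us}.$$

By symmetry, the second is violated with probability $P_t(-s)$.

Put $Y=u+\kappa+\gamma_1$. We have $W(0)=1-t\gamma_2$. As $t\to0$, we also have $W'(0)\to-Y$ and $W''(0)\to2uY$, and

$$\frac{f(1/t-\gamma_2)}{f(1/t)}\to1,\qquad\frac{-f'(1/t-\gamma_2)}{t\,f(1/t)}\to r.$$

For $t\le1$, both ratios are bounded by $C(1+|\gamma_2|)^{r+1}$. Let $N_t:=f(1/t)/t$, which tends to zero. Dominated convergence gives $P_t'(0)=O(N_t)$ and

$$\frac{P_t''(0)}{N_t}\to r\,\mathbb EY^2-2u\,\mathbb EY=r-\frac{\kappa^2}{r-2}<0.$$

The joint probability $\Pi_t(s)=(1-P_t(s))(1-P_t(-s))$ is even in $s$. For all small $t$,

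$$\Pi_t''(0)=-2\big(1-P_t(0)\big)P_t''(0)-2P_t'(0)^2>0.$$

Hence $\Pi_t$ has a strict local minimum at $s=0$.

The value $\Pi_t(0)=\mathbb P(\zeta_1+\gamma_2\le1/t)^2$ is continuous and strictly decreasing in $t$, and it tends to $1$ as $t\to0$. Given $p$ close to $1$, choose $t$ with $\Pi_t(0)=p$, and then $s$ with $\Pi_t(\pm s)>p$. For $t'$ slightly larger than $t$, the points $x_{t'}(s)$ and $x_{t'}(-s)$ belong to $M(p)$, while their midpoint $x_{t'}(0)$ does not. ■

**Remark 5.5** The obstruction needs at least two rows. Let $q_p(w)$ be the $p$-quantile of $\langle w,\zeta\rangle$, with $\zeta$ as in (A). Apply Lemma 5.1 and Theorem 5.2 with $\theta=0$. For $p$ close to $1$, the positively homogeneous function $q_p$ is positive away from the origin, and $\{q_p\le1\}$ is convex. Hence $q_p$ is convex. A single row $\mu+A\zeta$ therefore gives the convex constraint $\langle\mu,x\rangle+q_p(A^Tx)\le a$, whatever its mean $\mu$.

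**Remark 5.6** We do not know what happens at equality, $\kappa^2=r(r-2)$. Nor do we know whether, for $2<r\le3$, the level $p^*$ can be chosen independently of the numbers $d_i$.

## References

[1] W. van Ackooij and J. Malick, "Eventual convexity of probability constraints with elliptical distributions," Math. Program. vol. 175, pp. 1-27, 2019.

[2] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, "A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case," Electron. Commun. Probab. vol. 13, pp. 60-66, 2008.

[3] T. Cacoullos and V. Papathanasiou, "Characterizations of distributions by variance bounds," Statist. Probab. Lett. vol. 7, pp. 351-356, 1989.

[4] J. Daníelsson, B.N. Jorgensen, G. Samorodnitsky, M. Sarma and C.G. de Vries, "Fat tails, VaR and subadditivity," J. Econometrics vol. 172, pp. 283-291, 2013.

[5] F. Gach and S. Hochgerner, "On the asymptotic shape of quantile surfaces," arXiv:2609.31345, 2026.

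[6] C. Gourieroux, J.-P. Laurent and O. Scaillet, "Sensitivity analysis of Values at Risk," J. Empir. Finance vol. 7, pp. 225-245, 2000.

[7] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," Comput. Optim. Appl. vol. 41, pp. 263-276, 2008. Statement numbers refer to WIAS Preprint No. 1195, 2007.

[8] S. Kataoka, "A stochastic programming model," Econometrica vol. 31, pp. 181-196, 1963.

[9] C.M. Lagoa, X. Li and M. Sznaier, "Probabilistically constrained linear programs and risk-adjusted controller design," SIAM J. Optim. vol. 15, pp. 938-951, 2005.

[10] M. Minoux and R. Zorgati, "Convexity of Gaussian chance constraints and of related probability maximization problems," Comput. Statist. vol. 31, pp. 387-408, 2016.

[11] H.N. Nguyen, A. Lisser and J. Liu, "Convexity of linear joint chance constrained optimization with elliptically distributed dependent rows," Results Control Optim. vol. 12, 100285, 2023.

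[12] R.A. Olshen and L.J. Savage, "A generalized unimodality," J. Appl. Probab. vol. 7, pp. 21-34, 1970.

[13] C. van de Panne and W. Popp, "Minimum-cost cattle feed under probabilistic protein constraints," Manag. Sci. vol. 9, pp. 405-430, 1963.

[14] A. Prékopa, Stochastic Programming, Kluwer: Dordrecht, 1995.

[15] C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics: Hayward, 1986.

[16] H. Zhang and A. Lisser, "Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables," arXiv:2503.24153, 2025.
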